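\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{algo}{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\frakg}{\mathfrak{g}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\newcommand{\I}{\mathrm{i}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\inj}{inj}

\title{Gradient Tracking for the Riemannian Center of Mass on Nonabelian Lie Groups: A Sharp Radius for Slowly Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kraisler, Talebi and Mesbahi proposed a gradient tracking algorithm for the Riemannian Center of Mass (RCM) of $N$ points on a Lie group with a bi-invariant metric. They proved convergence in Euclidean space over a fixed graph. We ask how far this guarantee extends when the graph switches. In Euclidean space it holds for every positive dwell time, provided that the recurring edges form a connected graph. On a nonabelian group with maximal sectional curvature $\Delta$, there is a threshold at data radius $\pi/(N\sqrt\Delta)$. Within the convexity radius, this is the exact threshold for local stability under slow switching, for even $N\ge4$. For large $N$, the algorithm converges from its prescribed initial state under slow switching up to radius $\pi/((N+O(1))\sqrt\Delta)$. For large even $N$ and any radius above the threshold, we construct data and schedules that keep every agent far from the RCM at all large times. On $SO(3)$ this error can be arbitrarily close to $180^\circ$. No fixed choice of gains, step size or dwell time removes the local instability in large networks.
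\end{abstract}
\begin{IEEEkeywords}
Riemannian Center of Mass, Lie Groups, Gradient Tracking, Switching Networks, Stability Threshold
\end{IEEEkeywords}

\section{Introduction}

Euclidean average consensus asks very little of an undirected network. Links may come and go, and the graph need not be connected at any single instant \cite{moreau}. The same tolerance is desirable when agents average rotations or other group-valued data. The average is then replaced by the Riemannian Center of Mass (RCM) \cite{afsari}.

Riemannian consensus \cite{tron} brings agents to a common point, which in general is not the RCM. Kraisler, Talebi and Mesbahi \cite{ktm} corrected this by tracking the mean gradient in the Lie algebra. For a fixed connected graph, they showed that a limit lying in a convex ball around the data must be the RCM, and they proved convergence in Euclidean space. Their simulations on $SO(3)$ suggest that the algorithm behaves on a curved group much as it does in a vector space.

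The closest convergence results that we know are the following. Sahinoglu, Cai and Shahrampour \cite{hrgt} prove exact linear convergence for a Riemannian method whose trackers lie in an ambient space. Their graph is fixed, and they assume that the iterates remain in a convex ball. Nedi\'c, Olshevsky and Shi \cite{diging} treat Euclidean gradient tracking over time-varying graphs, with a step size bound that depends on the network. Lu, Tang, Regier and Bow \cite{lu} study Pairwise Equalizing, in which two agents move to a common point while conserving the sum of their gradients. For scalar strictly convex costs it converges whenever the recurring edges form a connected graph. The slow-switching limit of the algorithm of \cite{ktm} is a Lie group version of this rule.

We show that noncommutativity limits the tolerance to switching, and we locate the limit. Let $\Delta$ be the largest sectional curvature of the group, and consider schedules whose recurring edges form a connected graph.
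\begin{enumerate}
\item In Euclidean space, the algorithm converges globally for every positive dwell time (Proposition~\ref{prop:flat}).
\item On a nonabelian group, let the data lie within distance $r$ of their RCM, where $r$ is below the convexity radius. If $r<\pi/(N\sqrt\Delta)$, the RCM is locally asymptotically stable under all sufficiently slow switching. For even $N\ge4$ this fails at every larger $r$ (Theorem~\ref{thm:local}).
\item For large $N$ and dwell time $N^5$, the algorithm converges from its prescribed initial state if the data lie in a ball of radius $\pi/((N+n_0)\sqrt\Delta)$. Here $n_0$ depends only on the group and its metric (Theorem~\ref{thm:global}).
\item For large even $N$ and any radius above $\pi/(N\sqrt\Delta)$, there are data and arbitrarily slow schedules for which every agent ends up far from the RCM and stays there (Theorem~\ref{thm:fail}).
\item For any fixed positive gains, step size or dwell time, arbitrarily concentrated data can make the RCM unstable in a large enough network (Proposition~\ref{prop:tuning}).
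\end{enumerate}
The examples use only perfect matchings, and any two consecutive matchings form a cycle through all agents. They do not contradict the fixed-graph results of \cite{ktm}.

The unstable motion is a rotating polygon. It resembles cyclic pursuit with an offset angle, where Pavone and Frazzoli \cite{pavone} found a transition at the angle $\pi/N$ on a fixed directed ring. Here the links are undirected, the offset comes from the Lie bracket, and the direction comes from the schedule. To show that no schedule becomes unstable earlier, we apply Ptolemy's inequality to sums over cuts of the network.

\S\ref{sec:back} states the problem and the geometric facts that we use. \S\ref{sec:alg} recalls the algorithm and studies its slow-switching limit. The results are proved in \S\ref{sec:main} and specialized to $SO(3)$ in \S\ref{sec:ex}. \S\ref{sec:con} lists what remains open.

\section{Problem Statement and Background}\label{sec:back}

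Let $\calG$ be a connected Lie group with a bi-invariant metric, identity $e$, Lie algebra $\frakg$ and distance $\mathrm d$. Agent $i\in[N]$ holds a datum $z_i\in\calG$, and $N\ge2$.

A \emph{schedule with dwell time $\tau>0$} consists of times $0=t_0<t_1<\cdots$ with $t_{m+1}-t_m\ge\tau$, and a simple undirected graph on $[N]$ for each \emph{stage} $[t_m,t_{m+1})$. It is \emph{admissible} if the edges that occur in infinitely many stages form a connected graph. We ask how concentrated the data must be for the algorithm of \cite{ktm} to find their RCM under admissible schedules.

\subsection{Riemannian Geometry}

The sectional curvature of an orthonormal pair $\xi,\xi'\in\frakg$ is $\frac14|[\xi,\xi']|^2$ \cite{milnor}. Its maximum $\Delta$ is positive when $\calG$ is nonabelian. Rescaling the metric does not change the algorithm. Except in Proposition~\ref{prop:flat} and \S\ref{sec:ex}, we therefore assume that
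\[
\calG\text{ is nonabelian and }\Delta=1 .
\]
For general $\Delta$, divide all radii by $\sqrt\Delta$. Put
\[
r^*=\tfrac12\min\{\inj\calG,\pi\},\qquad R=\min\{\inj\calG,\pi/2\}\ge r^* .
\]
Suppose the data lie in a closed ball of radius less than the convexity radius $r^*$. Then $\sum_i\mathrm d(\cdot,z_i)^2$ has a unique minimizer $\bar z$, the RCM. It lies in the ball and is the only point there with $\sum_i\Log(z_i^{-1}\bar z)=0$ \cite[Thm.~2.1]{afsari}.

\subsection{Lie Groups}

We write $|\cdot|$ for the Euclidean norm on $\frakg$ and its powers. If $u=\Log(z^{-1}x)$ and $\omega=x^{-1}\dot x$ is the left-trivialized velocity, then
\[
\dot u=J(u)\omega,\qquad J(u)=\frac{\ad_u}{1-e^{-\ad_u}}=I+\tfrac12\ad_u+O(|u|^2).
\]
The operator $\ad_u$ is skew-symmetric, with eigenvalues $2\I\phi$ where $|\phi|\le|u|$. So $J(u)$ is normal, with eigenvalues $\phi e^{\I\phi}/\sin\phi$. For $|u|\le r<\pi/2$ this gives
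\begin{equation}\label{eq:J}
\langle\xi,J(u)\xi\rangle\ge r\cot r\,|\xi|^2,\qquad |J(u)\xi|\le\frac{r}{\sin r}|\xi| .
\end{equation}

Choose unit vectors $\qi,\qj,\qk$ that maximize the alternating form $\langle[\qi,\qj],\qk\rangle$. The maximum is $2$, and equality in the Cauchy--Schwarz inequality gives
\[
[\qi,\qj]=2\qk,\qquad[\qj,\qk]=2\qi,\qquad[\qk,\qi]=2\qj .
\]
Hence there is a homomorphism from the unit quaternions to $\calG$ that is an isometric immersion. We identify the plane $\Pi=\mathrm{span}(\qj,\qk)$ with $\mathbb C$, so that $\ad_\qi$ acts on it as $2\I$.

\section{The Algorithm and its Slow-Switching Limit}\label{sec:alg}

\subsection{The Algorithm}

Let $u_i(x)=\Log(z_i^{-1}x)$, and let $L$ be the Laplacian of the current graph.

\begin{algo}[\cite{ktm}]\label{alg}
Start from $x_i(0)=z_i$ and $w_i(0)=0$. With
\[
g_i=\sum_{j\sim i}\Log(x_j^{-1}x_i),\qquad v_i=u_i(x_i)-w_i,\qquad \omega_i=x_i^{-1}\dot x_i,
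\]
run
\begin{equation}\label{eq:alg}
\omega=-g-v,\qquad \dot w=Lv .
\end{equation}
\end{algo}

We use $X=(w,v)$ as the state, so that $x_i=z_i\Exp(w_i+v_i)$. For $S\subset[N]$ write $w_S=\sum_{i\in S}w_i$. During a stage, $w_S$ is constant whenever no edge leaves $S$. The desired equilibrium is $X^*=(w^*,0)$, where $w_i^*=u_i(\bar z)$. Stability and instability of $X^*$ always refer to the invariant set $\{w_{[N]}=0\}$.

\subsection{A Single Stage}

Let $K$ be a connected component of the current graph. Its \emph{rest state at $x$} is the equilibrium with $w_i=u_i(x)$ and $v_i=0$ for $i\in K$.

\begin{lemma}\label{lem:rest}
Let $X^\circ$ be the rest state of $K$ at $x$, where $\mathrm d(z_i,x)<R$ for all $i\in K$. On the level set of $w_K$, the linearization of \eqref{eq:alg} at $X^\circ$ is Hurwitz. Thus solutions that start in this level set close to $X^\circ$ satisfy
\[
|X(t)-X^\circ|\le Ce^{-\kappa t}|X(0)-X^\circ| .
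\]
The constants $C,\kappa>0$ and the size of the neighborhood are uniform over compact sets of such data and points $x$.
\end{lemma}
\begin{proof}
We use the classical energy argument for damped gyroscopic systems. Put $x_i=x\Exp y_i$, $c=w-w^\circ$, $J_i=J(u_i(x))$ and $J=\mathrm{diag}(J_i)$. The linearization is
\[
\dot y=-Ly-v,\qquad \dot c=Lv,\qquad v=Jy-c,\qquad c_K=0 .
\]
An eigenvector with eigenvalue $s$ has $y\ne0$ and $(s+L)^2y+sJy=0$. If $s\neq0$, then
\[
s|y|^2+2y^*Ly+s^{-1}|Ly|^2+y^*Jy=0 .
\]
Real parts and \eqref{eq:J} give $\Re s<0$. If $s=0$, then $Ly=0$, so all $y_i$ equal some $\xi\ne0$ and $v=0$. Now $\sum_iJ_i\xi=c_K=0$, which contradicts \eqref{eq:J}. The nonlinear estimate and its uniformity follow from the quadratic Lyapunov function of the linearization, which depends continuously on the parameters.
\end{proof}

From now on let $c=w-w^*$. Suppose that $\mathrm d(z_i,\bar z)<R$ for all $i$. By Lemma~\ref{lem:rest}, the derivative at $X^*$ of the time-$\tau$ flow tends, as $\tau\to\infty$, to $(c,v)\mapsto(Pc,0)$. On each component $K$,
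\begin{equation}\label{eq:P}
(Pc)_i=J_i\Big(\sum_{j\in K}J_j\Big)^{-1}c_K,\qquad J_i=J(w_i^*).
\end{equation}

\begin{remark}
If the $J_i$ were symmetric, all the maps \eqref{eq:P} would be orthogonal projections for the inner product $\sum_i\langle c_i,J_i^{-1}c_i'\rangle$, and their products would be bounded. The growth found below is caused by the skew part $\frac12\ad_{w_i^*}$.
\end{remark}

\subsection{A Norm Built from Cuts}

Fix $0<\theta\le\pi/N$ and set
\[
f_0=\cos(N\theta/2),\qquad f(k)=\cos\big(\theta(k-N/2)\big)-f_0 .
\]
On $[0,N]$ the function $f$ is concave and $\theta$-Lipschitz, takes values in $[0,1]$, and vanishes only at the endpoints. For $c_{[N]}=0$ define
\[
\|c\|_f=\max_{0<|S|<N}\frac{|c_S|}{f(|S|)},\qquad
V(X)=\max\Big\{\|c\|_f,\ \max_i\frac{|v_i|}{f(1)}\Big\}.
\]
The bound $|c_S|\le f(|S|)\|c\|_f$ also holds for $S=\emptyset$ and $S=[N]$. We say that $S$ \emph{splits} $K$ if $S\cap K$ and $K\setminus S$ are both nonempty.

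\begin{lemma}\label{lem:cut}
Let $c$ and $c'$ have total sum zero and agree outside $K$. If $S$ does not split $K$, then $c'_S=c_S$. Otherwise, put
\[
k=|S|,\quad a=|S\cap K|,\quad b=|K\setminus S|,\quad m=\min\{a,b\},\quad \alpha=c'_{S\cap K},\quad\beta=c'_{K\setminus S}.
\]
Then
\begin{gather}
|c'_S|\,|\alpha+\beta|\le\big(|\beta|f(k-a)+|\alpha|f(k+b)\big)\|c\|_f,\label{eq:ptolemy}\\
\frac{bf(k-a)+af(k+b)}{a+b}\le f(k)-m(1-\cos\theta)\big(f(k)+f_0\big).\label{eq:concave}
\end{gather}
If $\alpha=\beta=0$, then $|c'_S|$ is at most $\|c\|_f$ times the left side of \eqref{eq:concave}.
\end{lemma}
\begin{proof}
The first claim holds because $c'_K=c_K$. Let $p=c_{S\setminus K}$. Then $c'_S=p+\alpha$ and $c_{S\cup K}=p+\alpha+\beta$. Ptolemy's inequality for the points $0$, $p$, $p+\alpha$ and $p+\alpha+\beta$ reads
\[
|p+\alpha|\,|\alpha+\beta|\le|p|\,|\beta|+|p+\alpha+\beta|\,|\alpha| .
\]
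This gives \eqref{eq:ptolemy}. If $\alpha=\beta=0$, then $c'_S=c_{S\setminus K}=c_{S\cup K}$, which gives the last claim.

By concavity, the left side of \eqref{eq:concave} is at most
\[
\tfrac12\big(f(k-m)+f(k+m)\big)=f(k)-(1-\cos m\theta)\big(f(k)+f_0\big).
\]
Since $m\theta\le\pi/2$, convexity gives $1-\cos m\theta\ge m(1-\cos\theta)$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $\delta>0$ and $0<\eta\le\frac12$. Suppose that every stage that starts at a state $X$ with $V(X)\le\delta$ ends at a state $X^+$ with the following property. For some $c^\circ\in\frakg^N$,
\begin{enumerate}
\item[(i)] $|c^\circ_S|\le(1-2\eta)f(|S|)V(X)$ whenever an edge of that stage leaves $S$;
\item[(ii)] $|X^+-(w^*+c^\circ,0)|\le\eta f(1)N^{-1/2}V(X)$.
\end{enumerate}
If $V(X(0))\le\delta$, then $V$ is nonincreasing along the switching times. It contracts by a factor of at most $1-\eta$ over every block of stages whose graphs have a connected union.
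\end{lemma}
\begin{proof}
If no edge leaves $S$, then $c_S^+=c_S$. Otherwise (i) and (ii) give $|c_S^+|\le(1-\eta)f(|S|)V(X)$, because $f(|S|)\ge f(1)$. Also $|v_i^+|\le\eta f(1)V(X)$. Hence $V(X^+)\le V(X)$. For a block with a connected union, apply these bounds to each $S$ at the last stage in which an edge leaves it.
\end{proof}

\subsection{Rotating Matchings}

Let $N=2n\ge4$, and label the agents $A_k,B_k$ with $k\in\mathbb Z_n$. The matching $M_j$ joins $A_k$ to $B_{k+j}$ for every $k$. The union of $M_j$ and $M_{j+1}$ is a Hamiltonian cycle. The \emph{round-robin schedule} uses $M_0,M_1,M_2,\dots$, each for time $\tau$.

For $0<r<r^*$, the \emph{two-point data of radius $r$} assign $z_A=\Exp(-r\qi)$ to every $A_k$ and $z_B=\Exp(r\qi)$ to every $B_k$. Their RCM is $e$. On $\Pi$ we have
\begin{equation}\label{eq:masses}
J_A=\frac{r}{\sin r}e^{\I r},\qquad J_B=\frac{r}{\sin r}e^{-\I r}.
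\end{equation}
Let $\zeta=e^{2\pi\I/n}$, and suppose that $c_{A_k}+c_{B_{k+j}}=\zeta^k\sigma\in\Pi$ for all $k$. The projection \eqref{eq:P} for $M_j$ divides each of these sums in the proportions $e^{\pm\I r}/(2\cos r)$. After a switch to $M_{j\pm1}$, the pair sums have the same form, with $\sigma$ multiplied by
\begin{equation}\label{eq:mu}
\mu_\pm(r)=\frac{e^{\I r}+\zeta^{\pm1}e^{-\I r}}{2\cos r},\qquad
|\mu_\pm(r)|=\frac{|\cos(2\pi/N\mp r)|}{\cos r}.
\end{equation}
In particular, $|\mu_+(r)|>1$ exactly when $r>\pi/N$.

\section{Main Results}\label{sec:main}

We begin with Euclidean space, where switching does not affect the limit. We then find the local threshold on nonabelian groups and pass to the initial state of Algorithm~\ref{alg}.

\begin{proposition}[Euclidean space]\label{prop:flat}
Let $\calG=\R^d$ and $w_{[N]}(0)=0$. For all data, every $x(0)$ and every admissible schedule with a positive dwell time, the solution of \eqref{eq:alg} satisfies $x_i(t)\to\bar z$ for all $i$.
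\end{proposition}
\begin{proof}
Let $p=w+z=x-v$. Then $\dot p=Lv$ and $\dot v=-Lp-2Lv-v$. Whenever $Lq=0$,
\begin{equation}\label{eq:flat}
\frac{d}{dt}\,\tfrac12\big(|p-q|^2+|v|^2\big)=-|v|^2-2\langle v,Lv\rangle .
\end{equation}
Taking $q=0$ shows that the state is bounded and that $v$ is square integrable. As $v$ is Lipschitz, $v\to0$. Within stages $\ddot v$ is uniformly bounded, and the stage lengths are bounded below. Hence $\dot v\to0$, and so $L(t)p(t)\to0$.

Let $q$ be a limit point of $p$. There are finitely many graphs, so $L(t)q=0$ whenever $t$ is large and $p(t)$ is close to $q$. By \eqref{eq:flat}, a late visit of $(p,v)$ to a small ball around $(q,0)$ traps it in that ball. Thus $p\to q$, and $L(t)q=0$ for all large $t$. By admissibility all $q_i$ agree. Finally, $\sum_ip_i=\sum_iz_i$ at all times, so $q_i=\bar z$.
\end{proof}

\begin{theorem}[Exact local threshold]\label{thm:local}
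Let $0<r<r^*$.
\begin{enumerate}
\item[(a)] Suppose that $r<\pi/N$ and $\mathrm d(z_i,\bar z)\le r$ for all $i$. There is $\tau_0$ such that $X^*$ is locally asymptotically stable for every admissible schedule with dwell time $\tau_0$. One neighborhood of attraction serves all these schedules.
\item[(b)] Suppose that $N\ge4$ is even and $r>\pi/N$. For the two-point data of radius $r$ and all sufficiently large $\tau$, the equilibrium $X^*$ is unstable under the round-robin schedule.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $\theta=\pi/N$, so that $f_0=0$. Let $c'$ be obtained from $c$ by applying \eqref{eq:P} on one component $K$. Then $c'_i=J_i\xi$ on $K$, for some $\xi$. If $S$ splits $K$, then \eqref{eq:J} gives
\[
|\alpha|\le\frac{ar}{\sin r}|\xi|,\qquad|\beta|\le\frac{br}{\sin r}|\xi|,\qquad|\alpha+\beta|\ge(a+b)\,r\cot r\,|\xi| .
\]
By Lemma~\ref{lem:cut}, including its last claim when $\xi=0$,
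\begin{equation}\label{eq:q}
|c'_S|\le q\,f(|S|)\|c\|_f,\qquad q=\frac{\cos(\pi/N)}{\cos r}<1 .
\end{equation}
All other sums $c_S$ are unchanged, so $\|c'\|_f\le\|c\|_f$. Treating the components one after another proves condition (i) of Lemma~\ref{lem:block}, with $c^\circ=Pc$ and $\eta=(1-q)/2$.

Let $X$ be near $X^*$. By the inverse function theorem, each component has a nearby rest state with the same value of $w_K$. Together these rest states equal $(w^*+Pc,0)+O(|c|^2)$. By Lemma~\ref{lem:rest}, a stage of length at least $\tau_0$ ends with
\[
|X^+-(w^*+Pc,0)|\le C\big(e^{-\kappa\tau_0}+V(X)\big)V(X).
\]
The constants can be chosen to serve all graphs on $[N]$. So (ii) holds for large $\tau_0$ and small $\delta$. During a stage, $V$ exceeds its starting value by at most a constant factor. Lemma~\ref{lem:block} now gives stability and convergence.

(b) Consider the map that runs \eqref{eq:alg} on $M_0$ for time $\tau$ and then relabels $B_{k+1}$ as $B_k$. It fixes $X^*$, and its iterates give the round-robin dynamics up to relabeling. As $\tau\to\infty$, its derivative on $\{c_{[N]}=0\}$ tends to a matrix with eigenvalue $\mu_+(r)$, by \eqref{eq:mu}. The mode used there has total sum zero because $\sum_k\zeta^k=0$. For large $\tau$ the derivative therefore has an eigenvalue outside the closed unit disc, and $X^*$ is unstable.
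\end{proof}

\begin{theorem}[Convergence from the prescribed initial state]\label{thm:global}
There are $n_0$ and $N_0$, depending only on $\calG$ and its metric, with the following property. Let $N\ge N_0$, and let the data lie in a closed ball of radius $\pi/(N+n_0)$. For every admissible schedule with dwell time $N^5$, Algorithm~\ref{alg} is defined for all time and $x_i(t)\to\bar z$ for all $i$.
\end{theorem}
\begin{proof}
We need a version of Lemma~\ref{lem:rest} with explicit dependence on $N$. It is proved at the end of this section.

\begin{lemma}\label{lem:big}
There are $\delta_0,C_0>0$, depending only on $\calG$ and its metric, such that the following holds for $N\ge3$. Let $X^\circ=(w^\circ,0)$ be a rest state of a fixed connected graph with at most $N$ vertices. Suppose that $\sum_iw_i(0)=\sum_iw_i^\circ$ and
\[
|w^\circ|+|X(0)-X^\circ|\le\delta_0/\log N .
\]
Then the solution exists for all $t\ge0$, and $|X(t)-X^\circ|\le C_0e^{-t/(C_0N^4)}|X(0)-X^\circ|$.
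\end{lemma}

Translate the center of the ball to $e$, and take $\theta=r=\pi/(N+n_0)$. Then $f_0=\sin(n_0r/2)$. We choose $n_0$ first and then take $N$ large. The constants $C$ and those in $O(\cdot)$ depend on neither. We check the hypotheses of Lemma~\ref{lem:block} with $\delta=2\pi$ and $\eta=r^3/2$.

\emph{The initial state.} At time zero, $v=0$ and $|c_i|\le2r$. Hence $|c_S|\le2r\min\{k,N-k\}$, where $k=|S|$. Concavity and $f(N/2)\ge\frac12$ give $f(k)\ge\min\{k,N-k\}/N$. So $V(X(0))\le2\pi$.

\emph{The rest states.} Let $V(X)\le2\pi$. Since $f(1)\le r$, we have $|c_i|,|v_i|\le2\pi r$ and $|w_i|\le9r$. For $|y|\le20r$, the Baker--Campbell--Hausdorff formula gives
\begin{equation}\label{eq:bch}
\partial_y\,u_i(\Exp y)=I+\tfrac12\ad_{u_i(e)}+O(r^2).
\end{equation}
For a component $K$, the map $y\mapsto y-|K|^{-1}\sum_{i\in K}(u_i(\Exp y)-w_i)$ is therefore a $\frac12$-contraction of the ball $|y|\le20r$ into itself. Let $y_K$ be its fixed point. The rest state at $\Exp y_K$ has the same value of $w_K$ as $X$. Together these rest states define $X^\circ=(w^*+c^\circ,0)$.

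\emph{Condition (i).} Replace $c$ by $c^\circ$ on one component at a time. Consider the replacement $c\mapsto c'$ on $K$, and put $\xi=y_K-\Log\bar z$. By \eqref{eq:bch},
\[
c'_i=\xi+\tfrac12[u_i(e),\xi]+O(r^2|\xi|),\qquad i\in K .
\]
The middle term is orthogonal to $\xi$ and has length at most $r|\xi|$. Let $S$ split $K$, and assume first that $\xi\ne0$. In the notation of Lemma~\ref{lem:cut},
\[
|\alpha|=a|\xi|\big(1+O(r^2)\big),\qquad|\beta|=b|\xi|\big(1+O(r^2)\big),
\]
and each of $\alpha,\beta$ makes an angle at most $r+Cr^2$ with $\xi$. Therefore
\[
|\alpha+\beta|\ge(|\alpha|+|\beta|)\cos(r+Cr^2),\qquad
\Big|\frac{|\alpha|}{|\alpha|+|\beta|}-\frac a{a+b}\Big|\le\frac{Cr^2ab}{(a+b)^2}.
\]
Also $|f(k+b)-f(k-a)|\le r(a+b)$ and $ab/(a+b)\le m$. Thus \eqref{eq:ptolemy} and \eqref{eq:concave} give
\[
|c'_S|\le\frac{f(k)-m(1-\cos r)(f(k)+f_0)+Cmr^3}{\cos(r+Cr^2)}\,\|c\|_f .
\]
By the last claim of Lemma~\ref{lem:cut}, this also holds when $\xi=0$.

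For large $N$ we have $(1-\cos r)f_0\ge n_0r^3/8$. If $n_0\ge8C$, the numerator is thus at most $f(k)\cos r-(n_0/8-C)r^3$. Moreover, $\cos r/\cos(r+Cr^2)=1+O(r^3)$ and $f(k)\le1$. A sufficiently large $n_0$ therefore gives
\[
|c'_S|\le(1-r^3)f(k)\|c\|_f .
\]
In particular, no replacement increases $\|\cdot\|_f$. Condition (i) follows, as does $\|c^\circ\|_f\le V(X)$.

\emph{Condition (ii).} We have
\[
|X-X^\circ|\le3\sqrt N f(1)V(X)=O(N^{-1/2}),\qquad |w^*+c^\circ|\le21r\sqrt N=O(N^{-1/2}).
\]
So Lemma~\ref{lem:big} applies to every component. After a time of at least $N^5$,
\[
|X^+-X^\circ|\le3C_0e^{-N/C_0}\sqrt Nf(1)V(X)\le\tfrac12r^3f(1)N^{-1/2}V(X).
\]
By Lemma~\ref{lem:block}, $V\to0$ along the switching times. Lemma~\ref{lem:big} gives existence and convergence between them.
\end{proof}

Local instability alone would allow Algorithm~\ref{alg} to converge from its own initial state, or to make only a small error. The next construction excludes both possibilities.

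\begin{theorem}[Permanent failure above the threshold]\label{thm:fail}
Fix $0<\rho<R$. Let $N$ be even and sufficiently large in terms of $\rho$ and $\calG$, and let $r>\pi/N$. There are data in a ball of radius less than $\min\{r,r^*\}$ with the following property. For every sufficiently large $\tau$, there is a schedule of perfect matchings, each held for time $\tau$, such that:
\begin{enumerate}
\item[(a)] any two consecutive matchings form a Hamiltonian cycle;
\item[(b)] Algorithm~\ref{alg} is defined for all time, and $\mathrm d(x_i(t),\bar z)>\rho$ for every $i$ and all large $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\rho<\rho_1<\rho_2<R$. We choose, in this order, $N=2n$ large, $\gamma$ with $\pi/N<\gamma<\min\{r,2\pi/N\}$, $\varepsilon\in(0,\gamma)$ small, and $\tau$ large. All logarithms below have length less than $R$, so we may compute in the unit quaternions.

\emph{Reduction to two agents.} Let $h$ be conjugation by $\Exp(\pi\qi/n)$. It fixes $\qi$ and multiplies $\Pi$ by $\zeta$. Put
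\[
z_A=\Exp(-\gamma\qi+\varepsilon\qj),\qquad z_B=\Exp(\gamma\qi).
\]
Give $A_k$ the datum $h^kz_A$, and give $B_k$ the datum $z_B=h^kz_B$. For small $\varepsilon$ these data lie in a ball around $e$ of the required radius.

We only switch from $M_j$ to $M_{j\pm1}$, which ensures (a). The dynamics commutes with $h$. So while $M_j$ is active, the pair $(A_k,B_{k+j})$ has state $h^k(X_A,X_B)$, where $(X_A,X_B)$ solves the two-agent system with data $z_A,z_B$. A switch replaces $X_B$ by $h^{\pm1}X_B$. The sum $\sigma=w_A+w_B$ is constant during stages. At a switch it changes by $(\zeta^{\pm1}-1)w_B^\Pi$, where $w_B^\Pi$ is the component of $w_B$ in $\Pi$. It starts at $0$, and so it stays in $\Pi$.

\emph{Rest states.} When $\gamma=\varepsilon=0$, the rest state with sum $\sigma$ is at $\Exp(\sigma/2)$. By \eqref{eq:J}, compactness and the implicit function theorem, these extend to a family $X^\circ(\sigma)$ on the disc $|\sigma|\le2\rho_2$ in $\Pi$. The family is smooth in $(\sigma,\gamma,\varepsilon)$ for small $\gamma,\varepsilon$. The rest point is within $O(1/N)$ of $\Exp(\sigma/2)$, and Lemma~\ref{lem:rest} holds on this family with constants independent of $N$. Define
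\[
\Phi_\pm(\sigma)=\sigma+(\zeta^{\pm1}-1)\,w_B^\circ(\sigma)^\Pi .
\]

For $\varepsilon=0$ these maps are exactly linear. Indeed, let $x=\Exp(s\nu)$, where $\nu\in\Pi$ is a unit vector, and put $\ell=\arccos(\cos\gamma\cos s)$. Quaternion multiplication gives
\[
u_{A}(x),\ u_B(x)=\frac{\ell}{\sin\ell}\big(\pm\sin\gamma\cos s\;\qi+e^{\pm\I\gamma}\sin s\;\nu\big),
\]
with the upper signs for $A$. Their sum is $2\cos\gamma\,(\ell/\sin\ell)\sin s\;\nu$. As $\gamma\to0$, it tends to $2s\nu$, uniformly for $0\le s\le R$. By local uniqueness, the states $X^\circ(\sigma)$ are of this form. Hence $w_B^\circ(\sigma)^\Pi=e^{-\I\gamma}\sigma/(2\cos\gamma)$ and $\Phi_\pm(\sigma)=\mu_\pm(\gamma)\sigma$. For small $\varepsilon$ it follows that
\begin{equation}\label{eq:Phi}
\Phi_\pm(\sigma)=\mu_\pm(\gamma)\sigma+O(\varepsilon)\ \text{ in }C^1,\qquad|\mu_-(\gamma)|<1<|\mu_+(\gamma)| .
\end{equation}

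\emph{The true trajectory.} As long as $\sigma$ stays in the disc, the state stays within $O(1/N)$ of $X^\circ(\sigma)$. To see this, note that it starts within $O(1/N)$ of $X^\circ(0)$. If a stage starts within $O(1/N)$ of its rest state, Lemma~\ref{lem:rest} applies, and for large $\tau$ the stage ends within $1/N$ of it. The next switch moves the state and $\sigma$ by $O(|\zeta-1|)=O(1/N)$. This closes the induction with a constant that does not grow from stage to stage. Consecutive values of $\sigma$ satisfy
\begin{equation}\label{eq:step}
\sigma^+=\Phi_\pm(\sigma)+O(e^{-\kappa\tau}),\qquad|\sigma^+-\sigma|=O(1/N).
\end{equation}

\emph{The schedule.} Choose the sign $+$ when $|\sigma|<2\rho_1$, and the sign $-$ otherwise. This rule determines one schedule from the data and $\tau$. Take $\varepsilon$ small and $\tau$ large. By \eqref{eq:Phi} and \eqref{eq:step}, on the annulus $\rho_1\le|\sigma|\le2\rho_2$ a $+$ step increases $|\sigma|$ by at least a fixed positive amount, and a $-$ step decreases it. So $|\sigma|\le2\rho_1+O(1/N)<2\rho_2$ at all times, and the solution is global. Moreover, once $|\sigma|>\rho_1$, it reaches $2\rho_1+O(1/N)$ and remains there.

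It remains to show that $|\sigma|$ does exceed $\rho_1$. The rest point for $\sigma=0$ is the midpoint of $z_A$ and $z_B$. Hence $w_B^\circ(0)=\frac12\Log(z_B^{-1}z_A)$, which is not in $\R\qi$ because $\varepsilon\ne0$. So $\Phi_+(0)\ne0$. By \eqref{eq:Phi}, $\Phi_+$ expands all distances in the disc by a factor bounded away from $1$. Successive differences along the orbit of $0$ therefore grow geometrically, and this orbit leaves $\{|\sigma|\le\rho_1\}$ after finitely many steps. By \eqref{eq:step}, so does the true sequence when $\tau$ is large.

Thus $\mathrm d(x_i(t),e)=\rho_1+O(1/N)$ for all $i$ and all large $t$. Since $\mathrm d(\bar z,e)=O(1/N)$, (b) follows.
\end{proof}

The local instability needs neither slow switching nor the particular gains in \eqref{eq:alg}. Fix the two-point data of radius $r$. Let each agent's state consist of $w$ and finitely many other real variables. A \emph{tracking rule} is a smooth map $\Psi$ on the states of a pair $(A,B)$ such that:
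\begin{enumerate}
\item $\Psi$ conserves $w_A+w_B$;
\item $\Psi$ has a smooth family of fixed points, indexed by $x$ near $e$, with $w_A=u_A(x)$ and $w_B=u_B(x)$;
\item at the fixed point for $x=e$, the eigenvalue $1$ of $D\Psi$ has algebraic multiplicity $\dim\calG$.
\end{enumerate}
The map need only be defined near this fixed point. By Lemma~\ref{lem:rest}, the time-$\tau$ flow of \eqref{eq:alg} is a tracking rule for every $\tau>0$. So is one forward Euler step of any positive size. The same holds for $\omega=-k_1g-k_2v$, $\dot w=k_3Lv$ with positive gains, because the proof of that lemma applies to $(s+k_1L)(s+k_3L)y+k_2sJy=0$.

\begin{proposition}[No fixed tuning suffices]\label{prop:tuning}
Fix $0<r<r^*$ and a tracking rule. Apply the rule to the pairs of $M_0,M_1,M_2,\dots$ in turn. For all sufficiently large even $N$, the equilibrium at the RCM is unstable.
\end{proposition}
\begin{proof}
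Let $T=D\Psi$, let $U$ be the derivative at $e$ of the family of fixed points, and let $\Sigma$ be the linear map giving $w_A+w_B$. Then $TU=U$ and $\Sigma T=\Sigma$, and $\Sigma U=J_A+J_B$ is invertible. So $1$ is a semisimple eigenvalue of $T$, with spectral projection $Q=U(\Sigma U)^{-1}\Sigma$.

Relabel the agents after each stage as in Theorem~\ref{thm:local}(b). Perturbations proportional to $\zeta^k$ have total sum zero. On them, the linearized map is $T(\phi)=\mathrm{diag}(I,e^{\I\phi}I)\,T$ with $\phi=2\pi/n$. By first-order perturbation theory for a semisimple eigenvalue \cite[Thm.~II.5.4]{kato}, $T(\phi)$ has an eigenvalue $1+\phi\lambda+o(\phi)$ for each eigenvalue $\lambda$ of $QT'(0)Q$ on the range of $Q$. This operator is similar to $\I(J_A+J_B)^{-1}J_B$. By \eqref{eq:masses}, one of its eigenvalues is $(\tan r+\I)/2$. The corresponding eigenvalue of $T(\phi)$ has modulus $1+\frac12\phi\tan r+o(\phi)$, which exceeds $1$ for large $n$.
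\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:big}]
Translate the rest point to $e$. Put $y_i=\Log x_i$ and $\epsilon^2=\delta_0/\log N$. Write $\|\xi\|_L^2=\langle\xi,L\xi\rangle$, and let $\varphi=\frac12\sum_{\{i,j\}}\mathrm d(x_i,x_j)^2$, with the sum over edges. We use three energies:
\[
E=\tfrac12\big(|y-v|^2+|v|^2\big),\qquad W=\varphi+\tfrac12|v|^2,\qquad Y=\tfrac12\big(|\omega|^2+|g|^2\big).
\]
We work on a time interval where $E\le\epsilon^2$, and show that this bound is never reached. Constants depend only on $\calG$ and its metric, and $\delta_0$ is chosen last.

On such an interval, $|y|+|v|+|w|\le C\epsilon$ and
\begin{equation}\label{eq:wy}
w-w^\circ=y-v+O(\epsilon|y|).
\end{equation}
So $E$ is comparable to $|X-X^\circ|^2$, and $E_0:=E(0)\le C\epsilon^4$. Also, $\varphi$ is comparable to $\|y\|_L^2$.

\emph{Step 1: differential inequalities.} Taylor expansion on each edge gives
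\begin{equation}\label{eq:taylor}
J(y_i)g_i=(Ly)_i+q_i,\qquad|q|\le\sum_i|q_i|\le C\|y\|_L^2\le C\epsilon|Ly| .
\end{equation}
Hence $|g-Ly|\le C\epsilon|g|$ and $\varphi\le C\epsilon|g|$. We have $\dot y_i=J(y_i)\omega_i$ and $\dot v=J\omega-Lv$, where now $J=\mathrm{diag}\,J(u_i(x_i))=I+O(\epsilon)$. It follows that
\[
\dot y-\dot v=Lv+O(\epsilon|\omega|),\qquad\dot v=-Ly-v-Lv+O\big(\epsilon(|\omega|+|v|)\big).
\]
Together with $\dot\varphi=\langle g,\omega\rangle$, these equations give
\begin{align}
\dot E&\le-\tfrac12|v|^2+C\epsilon|\omega|\sqrt E,\label{eq:E}\\
\dot W&\le-|\omega|^2-\|v\|_L^2+C\epsilon|v||\omega| .\label{eq:W}
\end{align}

The derivative of $\Log(x_j^{-1}x_i)$ is $\omega_i-\omega_j+b_{ij}$, where $b_{ji}=-b_{ij}$ and $|b_{ij}|\le C\,\mathrm d(x_i,x_j)|\omega|$. Summing over edges, we obtain for every $\xi$
\[
|\langle\xi,\dot g-L\omega\rangle|\le C\|\xi\|_L\sqrt\varphi\,|\omega| .
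\]
Since $\dot\omega=-\dot g-Lg-L\omega-J\omega$,
\[
\dot Y=-\langle v+2\omega,\dot g-L\omega\rangle-2\|\omega\|_L^2-\langle\omega,J\omega\rangle .
\]
By Young's inequality, there is $C_1\ge1$ such that
\begin{equation}\label{eq:Y}
\dot Y\le-\tfrac12|\omega|^2+C_1W\|v\|_L^2\qquad\text{whenever }W\le\epsilon .
\end{equation}

\emph{Step 2: the interval $[0,2]$.} By \eqref{eq:taylor}, $\frac d{dt}|y|^2\le-\|y\|_L^2+CE$. For a small constant $\eta>0$, set
\[
H_0=E+|y|^2+\eta(t+1/N)W .
\]
Since $\|L\|\le N$, we have $H_0(0)\le CE_0$. Take $\eta$ so that $\eta\varphi\le\|y\|_L^2$. Then \eqref{eq:E}, \eqref{eq:W} and Young's inequality give, for $t\le2$,
\[
\dot H_0+\frac\eta4\Big(t+\frac1N\Big)|\omega|^2\le C\Big(1+\frac{\epsilon^2}{t+1/N}\Big)H_0 .
\]
As $\epsilon^2\log N=\delta_0$, Gr\"onwall's inequality yields $H_0\le CE_0<\epsilon^2$. So the solution exists on $[0,2]$, and $\int_1^2|\omega|^2dt\le CE_0$. At some time $t_*\in[1,2]$ we therefore have $E+W+Y\le CE_0$.

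\emph{Step 3: times after $t_*$.} Put $F=Y+C_1W^2$ and $H=E+(1+\eta't)F$, for another small constant $\eta'>0$. Then $H(t_*)\le CE_0$. While $H\le\epsilon^2$ we have $W\le\epsilon$, so \eqref{eq:W} and \eqref{eq:Y} give
\[
\dot F\le-\tfrac12|\omega|^2+C\epsilon W|v||\omega|\le-\tfrac14|\omega|^2+F|v|^2 .
\]
Since $W\le C\epsilon(|g|+|v|)$, the quantity $F$ is comparable to $|\omega|^2+|v|^2$. Combining this with \eqref{eq:E} and taking $\eta'$ small, we get
\begin{equation}\label{eq:H}
\dot H\le-\tfrac18\big(|\omega|^2+|v|^2\big)+\frac{C\epsilon^2}{1+\eta't}E .
\end{equation}

The nonzero eigenvalues of $L$ are at least $N^{-2}$. So the part of $y$ orthogonal to the constant vectors has norm at most $N^2|Ly|$. By \eqref{eq:wy} and $\sum_i(w_i-w_i^\circ)=0$, the constant part has norm at most $|v|+C\epsilon|y|$. Hence
\begin{equation}\label{eq:poincare}
E\le CN^4\big(|\omega|^2+|v|^2\big).
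\end{equation}
By \eqref{eq:H}, $H$ grows by a factor of at most $\exp(C\epsilon^2\log N)\le2$ up to time $N^4$. After that time it is nonincreasing, by \eqref{eq:poincare}. So $H\le CE_0<\epsilon^2$ for all $t\ge t_*$, and the solution is global.

Finally, \eqref{eq:poincare} gives $E\le CN^4F\le CN^4E_0/t$. Therefore
\[
|X(t)-X^\circ|\le C\min\{1,N^2t^{-1/2}\}\,|X(0)-X^\circ| .
\]
The distance to $X^\circ$ is halved after a time $CN^4$. The hypotheses then hold again, and iteration proves the lemma.
\end{proof}

\section{An Example on $SO(3)$}\label{sec:ex}

We evaluate the formulas above in the setting of the simulations in \cite{ktm}. No numerical integration is involved. With the metric $\frac12\mathrm{tr}(\xi^\top\xi')$, distance on $SO(3)$ is the rotation angle. Here $\Delta=\frac14$, $r^*=90^\circ$ and $R=180^\circ$, so the threshold is $360^\circ/N$.

\subsection{Scenario 1 (Ten agents)}

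For $N=10$ the threshold is $36^\circ$, well inside the convexity radius. Suppose first that the data lie within $30^\circ$ of their RCM. In the linearized slow-switching limit, \eqref{eq:q} gives a contraction factor of at most $\cos18^\circ/\cos15^\circ\approx0.985$ over every block with a connected union. Now let five agents hold a rotation by $60^\circ$, and let the other five hold its inverse. In the same limit, \eqref{eq:mu} shows that the round-robin schedule multiplies the polygon mode by $\cos6^\circ/\cos30^\circ\approx1.148$ in modulus at every switch.

\subsection{Scenario 2 (Many agents)}

Take $\rho=179^\circ$ in Theorem~\ref{thm:fail}. For all large even $N$, there are data within $361^\circ/N$ of the identity, and an admissible schedule, for which every agent eventually stays more than $179^\circ$ from the RCM. If the radius is $359^\circ/N$, Theorem~\ref{thm:global} gives convergence for large $N$, for all data and all admissible schedules with dwell time $N^5$.

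\section{Conclusions}\label{sec:con}

The Euclidean convergence guarantee of \cite{ktm} extends to all admissible schedules. On a nonabelian group, its extension to slow switching ends at data radius $\pi/(N\sqrt\Delta)$. For even $N\ge4$ and within the convexity radius, this value is exact for local stability. For large even $N$, it is exact up to a factor $1+O(1/N)$ for convergence from the prescribed initial state.

Three questions remain open. Our examples use an even number of agents, and the exact threshold for odd $N$ may be slightly larger. Our nonabelian convergence results need a long dwell time, and fast switching may have a smaller threshold. Finally, the failing schedules are deterministic, and we have not determined the threshold for random gossip.

\begin{thebibliography}{10}
\bibitem{moreau} L. Moreau, ``Stability of multiagent systems with time-dependent communication links,'' \emph{IEEE Trans. Automat. Control}, vol. 50, pp. 169--182, 2005.
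\bibitem{afsari} B. Afsari, ``Riemannian $L^p$ center of mass: existence, uniqueness, and convexity,'' \emph{Proc. Amer. Math. Soc.}, vol. 139, pp. 655--673, 2011.
\bibitem{tron} R. Tron, B. Afsari, and R. Vidal, ``Riemannian consensus for manifolds with bounded curvature,'' \emph{IEEE Trans. Automat. Control}, vol. 58, pp. 921--934, 2013.
\bibitem{ktm} S. Kraisler, S. Talebi, and M. Mesbahi, ``Consensus on Lie groups for the Riemannian center of mass,'' arXiv:2308.08054, 2023.
\bibitem{hrgt} E. Sahinoglu, Z. Cai, and S. Shahrampour, ``Hybrid Riemannian gradient tracking for decentralized geodesically convex optimization,'' arXiv:2612.38385, 2026.
\bibitem{diging} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol. 27, pp. 2597--2633, 2017.
\bibitem{lu} J. Lu, C. Y. Tang, P. R. Regier, and T. D. Bow, ``Gossip algorithms for convex consensus optimization over networks,'' arXiv:1002.2283, 2010.
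\bibitem{pavone} M. Pavone and E. Frazzoli, ``Decentralized policies for geometric pattern formation and path coverage,'' \emph{J. Dyn. Syst. Meas. Control}, vol. 129, pp. 633--643, 2007.
\bibitem{milnor} J. Milnor, ``Curvatures of left invariant metrics on Lie groups,'' \emph{Adv. Math.}, vol. 21, pp. 293--329, 1976.
\bibitem{kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer, 1976.
\end{thebibliography}

\end{document}
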